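\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{AssW}{Assumption W}
\newtheorem*{AssS}{Assumption S}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{Remark}{Remark}

\def\W{\mathbb{W}}
\def\Y{\mathbb{Y}}
\def\A{\mathbb{A}}
\def\X{\mathbb{X}}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\K{\mathcal{K}}
\def\E{\mathbf{E}}
\def\PP{\mathbf{P}}
\def\h{\mathbf{I}}

\begin{document}

\title{Optimal Policies for Typical Costs\\ without Continuity of Nonlinear Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with discounted Markov decision processes with incomplete information whose nonlinear filters may be discontinuous. Weak continuity of the original transition probability implies neither weak continuity of the filter nor the existence of optimal policies, and the standard remedy is an additional assumption such as semi-uniform Feller continuity. We prove that no additional assumption of this kind is needed for typical costs. Let the transition probability be weakly continuous, the action set be Polish, and the initial distribution be fixed. Then, for all bounded continuous one-step costs outside a set that is $\sigma$-porous in the supremum norm, there is an optimal policy that is a nonrandomized stationary function of the belief. If there are no isolated actions, then, again outside a $\sigma$-porous set, this policy is almost surely unique, and the belief processes of every minimizing sequence of policies converge weakly to the optimal belief process. The same results hold for transition probabilities that are only setwise continuous in the action, with bounded Borel costs continuous in the action. An example with compact spaces shows that the exceptional set has to depend on the initial distribution and that the supremum norm cannot be replaced with the Lipschitz norm.
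\end{abstract}

\section{Introduction}\label{s1}

Since the work of {\AA}str\"om \cite{As}, Dynkin \cite{Dy}, and others in the 1960s, control problems with hidden states have been solved by passing to a Markov Decision Process (MDP) whose states are posterior distributions, or beliefs. Rhenius \cite{Rh} and Yushkevich \cite{Yu} justified this passage for Borel spaces. The passage alone does not produce an optimal policy. The usual existence theorems for MDPs need a continuous transition probability, while the transition probability $\hat q$ of the nonlinear filter can be discontinuous when the original one is weakly continuous \cite[Example 4.1]{FKZ}. Optimal policies can indeed fail to exist in such models; see Example~\ref{ex1} below.

We consider a hidden state set $\W,$ an observation set $\Y,$ an action set $\A,$ and a transition probability $P(dw_{t+1}dy_{t+1}|w_t,a_t).$ This is called Platzman's model in \cite{FK,FKZSIAM}. It includes Partially Observable Markov Decision Processes (POMDPs) and, after an enlargement of the hidden state, Markov Decision Processes with Incomplete Information (MDPIIs). One-step costs are bounded, and the criterion is the expected total discounted cost.

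The established approach is to strengthen the assumptions on $P$ until $\hat q$ becomes weakly continuous. Feinberg, Kasyanov, and Zgurovsky \cite{FKZ} assumed that the observation probability is continuous in total variation. Kara, Saldi, and Y\"uksel \cite{KSY} showed that this assumption can be moved to the hidden dynamics if observations do not depend on controls. Both conditions imply semi-uniform Feller continuity of $P,$ under which optimal policies were obtained in \cite{FKZSIAM}. This property means that, for each bounded continuous $f,$ the signed measure $\int f(w')P(dw',\cdot\,|w,a)$ on $\Y$ is continuous in total variation in $(w,a).$ Feinberg and Kasyanov \cite{FK} proved that the general Assumption (M) of \cite{KSY} is equivalent to it. Subsequent papers verify continuity of the filter for models given by equations \cite{FIKK} and for observations generated by partitions with null boundaries \cite{DGM}; see also the survey \cite{KY}. Semi-uniform Feller continuity excludes many continuous models. For example, it excludes a deterministic system on $\R^2$ that keeps its state and has one coordinate measured exactly.

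This paper shows that weak continuity of $P$ is by itself sufficient for typical costs. Here \emph{typical} means outside a $\sigma$-porous subset of the Banach space of costs, which is stronger than being generic in the sense of Baire. For a Polish action set and a fixed initial distribution, a typical cost has a nonrandomized stationary optimal policy. If $\A$ has no isolated points, then, for a typical cost, this policy is almost surely unique and the filters of nearly optimal policies converge weakly to its filter. Thus, the convergence of filters needed for optimization takes place although $\hat q$ need not be continuous. The proofs also apply when $P$ is setwise continuous in the action and only measurable in the state. Therefore, both of the classical continuity conditions on transition probabilities of completely observed MDPs \cite{Sch} are covered. These results do not decide whether a particular cost has an optimal policy, and they do not contain the theorems of \cite{FKZ,FKZSIAM}, which assume more about $P$ but deal with all priors and with unbounded costs.

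Generic existence and uniqueness have a long history in optimization. Ioffe and Zaslavski \cite{IZ} gave a general variational principle, Deville and Revalski \cite{DR} proved $\sigma$-porosity of ill-posed problems, and Ma\~n\'e \cite{Ma} proved generic uniqueness of minimizing measures for Lagrangian systems. We follow the general scheme of these papers, but there are two obstacles to applying their results. First, the set of occupation measures of a POMDP need not be closed. Second, a one-step cost is a \emph{linear} function of the belief, so a perturbation of the cost cannot be a bump around a chosen belief. Theorem~\ref{th:lin} is our replacement for bumps. It shows that concave functions of beliefs can be imitated by ordinary costs without enlarging the action set. Two of its ingredients appear elsewhere: concave belief costs can be modeled by adding prediction actions \cite{SWOS}, and messages can be written into arbitrarily small changes of controls \cite{Bi}.

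Section~\ref{s2} introduces the model and proves Theorem~\ref{th:lin}. The main results are Theorem~\ref{th:exist} in Section~\ref{s3} and Theorem~\ref{th:conv} in Section~\ref{s4}. Section~\ref{s5} applies them to MDPIIs and POMDPs and shows by examples why the restrictions in Theorem~\ref{th:exist} on the initial distribution, the norm, the kernel, and the action set are needed.

\section{Belief-MDPs with Discontinuous Transition Probabilities}\label{s2}

Let $\W$ and $\Y$ be Borel subsets of Polish spaces, and let $\A$ be a Polish space with a complete metric $d\le 1.$ Let $P$ be a Borel stochastic kernel on $\W\times\Y$ given $\W\times\A,$ and let $\alpha\in(0,1)$ be a discount factor. In Sections~\ref{s2}--\ref{s4} one of the following two assumptions is in force. It also specifies the space $\C$ of one-step costs.

\begin{AssW}
The kernel $P$ is weakly continuous, and $\C$ is the space of bounded continuous functions on $\W\times\A.$
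\end{AssW}

\begin{AssS}
The function $a\mapsto P(E|w,a)$ is continuous for each $w\in\W$ and each Borel set $E\subset\W\times\Y,$ and $\C$ is the space of bounded Borel functions on $\W\times\A$ that are continuous in $a.$
\end{AssS}

In both cases $\C$ is a Banach space with the supremum norm $\|\cdot\|.$ It is closed under products and under replacing the variable $a$ with a fixed action. In addition, if $f\in\C$ does not depend on $a,$ and $\phi$ is a bounded continuous function on $\Y,$ then
\begin{equation}\label{eq:stable}
(w,a)\mapsto\int_{\W\times\Y} f(w')\phi(y)P(dw'dy|w,a)\quad\text{belongs to }\C.
\end{equation}

Let $\X$ be the space of probability measures on $\W$ with the topology of weak convergence. For $z\in\X$ and $a\in\A$ set $R(\,\cdot\,|z,a):=\int_\W P(\,\cdot\,|w,a)z(dw).$ By \cite[Proposition 7.27]{BS}, there is a Borel mapping $H:\X\times\A\times\Y\to\X$ such that
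\begin{equation}\label{eq:bayes}
R(dw'dy|z,a)=H(z,a,y)(dw')\,R(\W,dy|z,a).
\end{equation}
The \emph{nonlinear filter} is the sequence $z_{t+1}=H(z_t,a_t,y_{t+1}).$ Its transition probability $\hat q$ acts on bounded Borel functions $U:\X\to\R$ by
\[
\hat qU(z,a):=\int_\Y U(H(z,a,y))R(\W,dy|z,a).
\]
For $c\in\C$ we write $\hat c(z,a):=\int_\W c(w,a)z(dw).$ This function is Borel, and it is continuous in $a.$

The \emph{belief-MDP} has the state space $\X,$ the action set $\A,$ and the transition probability $\hat q.$ Its policies are Borel and may be randomized and history-dependent. A nonrandomized stationary policy is a Borel mapping $\varphi:\X\to\A.$ Policies of the original model and policies of the belief-MDP generate the same laws of $(z_t,a_t)_{t\ge0},$ and the expectations of $c(w_t,a_t)$ and $\hat c(z_t,a_t)$ coincide; see \cite{Rh,Yu} and \cite[Chapter 10]{BS}. Therefore, we work with the belief-MDP.

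We fix a distribution $\mu$ of the initial belief $z_0.$ A given prior corresponds to a Dirac measure $\mu,$ and a general $\mu$ allows for an initial observation. Let $\PP^\pi$ be the law of $(z_t,a_t)_{t\ge0}$ under a policy $\pi,$ and let $\E^\pi$ be the corresponding expectation. For a bounded Borel function $u$ on $\X\times\A$ set
\[
\nu^\pi(u):=(1-\alpha)\sum_{t=0}^\infty\alpha^t\,\E^\pi u(z_t,a_t),\qquad v(u):=\inf_\pi\nu^\pi(u).
\]
The probability measure $\nu^\pi$ is the \emph{occupation measure} of $\pi.$ A policy $\pi$ is \emph{$\eta$-optimal for} $c\in\C$ if $\nu^\pi(\hat c)\le v(\hat c)+\eta,$ and it is \emph{optimal} if this holds with $\eta=0.$ Observe that
\begin{equation}\label{eq:transfer}
\text{an $\eta$-optimal policy for $c''$ is $(\eta+2\|c''-c'\|)$-optimal for $c'.$}
\end{equation}
Let $V_c(z)$ be the infimum, over all policies, of the expectation of $\sum_t\alpha^t\hat c(z_t,a_t)$ when $z_0=z.$

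\begin{definition}\label{def:K}
For $L\ge0,$ the class $\K_L$ consists of the functions on $\X\times\A$ of the form $g=\inf_{k\ge1}\hat g_k,$ where $g_k\in\C$ and $0\le g_k\le L.$
\end{definition}

Each $g\in\K_L$ is Borel, concave in $z,$ and upper semi-continuous in $a.$ The class $\K_L$ is closed under countable infima and under fixing the action. Also, $\K_L+\K_M\subset\K_{L+M}$ and $s\K_L=\K_{sL}$ for $s>0.$

The next lemma is the only property of the filter that we use. It is a version of the representation of value functions by Smallwood and Sondik \cite{SS}. Upper semi-continuity of optimal costs under weak convergence of observation channels was observed in \cite{YL}.

\begin{lemma}\label{l:filter}
If $U\in\K_L$ does not depend on $a,$ then $\hat qU\in\K_L.$
\end{lemma}
\begin{proof}
Write $U=\inf_k\hat f_k,$ where $f_k\in\C$ do not depend on $a$ and $0\le f_k\le L.$ Let $\Delta_n$ be the probability simplex in $\R^n.$ For a Borel mapping $\phi:\Y\to\Delta_n$ define
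\[
g_\phi(w,a):=\sum_{k=1}^n\int_{\W\times\Y} f_k(w')\phi_k(y)P(dw'dy|w,a)\in[0,L].
\]
By \eqref{eq:bayes}, $\hat g_\phi(z,a)=\int_\Y\sum_{k}\phi_k(y)\hat f_k(H(z,a,y))R(\W,dy|z,a).$ Hence, for each $(z,a),$
\begin{equation}\label{eq:minphi}
\int_\Y\min_{k\le n}\hat f_k(H(z,a,y))R(\W,dy|z,a)=\inf_\phi\hat g_\phi(z,a).
\end{equation}
Embed $\Y$ in the Hilbert cube, and let $\Phi_n$ be a countable uniformly dense set of continuous mappings from the cube to $\Delta_n.$ For every probability measure on $\Y,$ the set $\Phi_n$ is $L_1$-dense among Borel mappings $\Y\to\Delta_n.$ Indeed, such a mapping can be approximated by a continuous $\R^n$-valued mapping, which can then be projected on $\Delta_n.$ So the infimum in \eqref{eq:minphi} can be taken over $\Phi_n.$ Letting $n\to\infty,$ we obtain $\hat qU=\inf_n\inf_{\phi\in\Phi_n}\hat g_\phi,$ and these functions $g_\phi$ belong to $\C$ by \eqref{eq:stable}.
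\end{proof}

Let $b_1,b_2,\ldots$ be a finite or infinite sequence of distinct actions. Let $e_1,e_2,\ldots\in\C$ be functions of $w$ only with $0\le e_i\le M.$ Denote by $U_n$ the value function of the belief-MDP in which only the actions $b_1,\ldots,b_n$ are available and $b_i$ costs $\hat e_i(z).$ As for every discounted MDP with bounded costs and finitely many actions, there is a nonrandomized stationary policy optimal for all initial states, and $U_n$ is the unique bounded Borel fixed point of the contraction
\[
T_nU(z):=\min_{i\le n}\{\hat e_i(z)+\alpha\hat qU(z,b_i)\}.
\]
The functions $U_n$ decrease in $n.$ Set $U:=\inf_nU_n$ and $L:=M/(1-\alpha).$

\begin{lemma}\label{l:finite}
The function $U$ belongs to $\K_L,$ and
\begin{equation}\label{eq:U}
U(z)=\inf_i\{\hat e_i(z)+\alpha\hat qU(z,b_i)\},\qquad z\in\X.
\end{equation}
Suppose that $u$ is a bounded Borel function on $\X\times\A$ such that
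\begin{equation}\label{eq:dense}
\inf\{\hat e_i(z):b_i\in O\}\le u(z,a)\quad\text{for all $(z,a)$ and all open $O\ni a.$}
\end{equation}
Then, for every policy and every initial belief $z,$ the expectation of $\sum_t\alpha^tu(z_t,a_t)$ is at least $U(z).$
\end{lemma}
\begin{proof}
The iterates of $T_n$ starting from the constant $L$ decrease to $U_n.$ They belong to $\K_L$ by Lemma~\ref{l:filter}, since $M+\alpha L=L.$ Hence $U_n,U\in\K_L.$ Taking the infimum over $n$ in $U_n=T_nU_n$ and using monotone convergence gives \eqref{eq:U}.

Fix $(z,a)$ and $\varepsilon>0.$ By Lemma~\ref{l:filter}, $\hat qU(z,\cdot)$ is upper semi-continuous, so it does not exceed $\hat qU(z,a)+\varepsilon$ on some open set $O\ni a.$ Apply \eqref{eq:U} and \eqref{eq:dense}, and let $\varepsilon\downarrow0.$ This gives $U(z)\le u(z,a)+\alpha\hat qU(z,a).$ Iterating this inequality along a policy proves the last statement.
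\end{proof}

In particular, the optimality equation holds for all costs, although its infimum need not be attained. We write $Q_c:=\hat c+\alpha\hat qV_c.$

\begin{theorem}\label{th:dp}
Let $c\in\C,$ and let $\{b_i\}$ be dense in $\A.$ Then the value functions for the action sets $\{b_1,\ldots,b_n\}$ decrease to $V_c,$
\begin{equation}\label{eq:oe}
V_c(z)=\inf_{a\in\A}Q_c(z,a)=\inf_iQ_c(z,b_i),\qquad z\in\X,
\end{equation}
and every policy $\pi$ satisfies
\begin{equation}\label{eq:gap}
\nu^\pi(\hat c)-v(\hat c)=\nu^\pi(Q_c-V_c).
\end{equation}
If $\|c\|\le N$ and $\beta:=N/(1-\alpha),$ then $Q_c+\beta\in\K_{2\beta}.$
\end{theorem}
\begin{proof}
Adding $N$ to $c$ adds $\beta$ to $V_c$ and $Q_c,$ so let $0\le c\le 2N.$ Apply Lemma~\ref{l:finite} with $e_i=c(\cdot,b_i)$ and $u=\hat c.$ It gives $U\le V_c\le U_n$ for all $n.$ Thus $V_c=U\in\K_{2\beta},$ and $Q_c\in\K_{2\beta}$ by Lemma~\ref{l:filter}. Equalities \eqref{eq:oe} follow from \eqref{eq:U} and upper semi-continuity of $Q_c(z,\cdot).$ The policies optimal for finite action sets show that $v(\hat c)=(1-\alpha)\int V_c\,d\mu.$ Finally, \eqref{eq:gap} is obtained by summing the equalities $\E^\pi Q_c(z_t,a_t)=\E^\pi\hat c(z_t,a_t)+\alpha\E^\pi V_c(z_{t+1})$ with the weights $(1-\alpha)\alpha^t.$
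\end{proof}

Let $I$ be the set of isolated points of $\A,$ and let $\h_{\A\setminus I}$ be the indicator of its complement. When $I=\emptyset,$ the following theorem states that a concave cost $g$ has a linear majorant $\hat h$ with almost the same optimal value.

\begin{theorem}\label{th:lin}
Let $c\in\C,$ let $g=\inf_k\hat g_k$ be as in Definition~\ref{def:K}, and let $s,\delta>0.$ Then there exist $h\in\C$ with $0\le h\le L,$ an integer $K\ge1,$ and a finite set $I_0\subset I$ such that
\begin{align}
&\hat h\ge\min_{1\le k\le K}\hat g_k\quad\text{on }\X\times(\A\setminus I_0),\label{eq:lin1}\\
&v(\hat c+s\hat h)\le v(\hat c+sg\h_{\A\setminus I})+\delta.\label{eq:lin2}
\end{align}
\end{theorem}
\begin{proof}
We may assume that $c\ge0.$ The set $I$ is at most countable, and every nonempty open subset of $\A\setminus\bar I$ is infinite. Enumerate the pairs $(k,O),$ where $k\ge1$ and $O$ is a nonempty set from a countable base of $\A\setminus\bar I.$ For each pair choose a point of $O$ that has not been chosen before, and give it the label $k.$ Give the label $0$ to all points of $I,$ and set $g_0:=0.$ Let $b_1,b_2,\ldots$ be all the labeled points, and let $k_1,k_2,\ldots$ be their labels. Define
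\[
e_i:=c(\cdot,b_i)+sg_{k_i}(\cdot,b_i),\qquad u:=\hat c+sg\h_{\A\setminus I}.
\]

Let us verify \eqref{eq:dense}. If $a\in\bar I,$ then $a$ is a limit of points labeled $0,$ so the left-hand side of \eqref{eq:dense} is at most $\hat c(z,a)\le u(z,a).$ If $a\notin\bar I,$ then, for each $k\ge1,$ the point $a$ is a limit of points labeled $k.$ So the left-hand side is at most $\hat c(z,a)+s\inf_{k\ge1}\hat g_k(z,a)=u(z,a).$ By Lemma~\ref{l:finite} and monotone convergence, there is $n$ such that
\[
(1-\alpha)\int_\X U_n\,d\mu\le v(u)+\delta.
\]

Choose continuous functions $\chi_1,\ldots,\chi_n:\A\to[0,1]$ with disjoint supports and with $\chi_i(b_i)=1.$ For $b_i\in I$ let $\chi_i$ be the indicator of $\{b_i\}.$ Set
\[
h(w,a):=\sum_{i=1}^n\chi_i(a)g_{k_i}(w,a)+\Big(1-\sum_{i=1}^n\chi_i(a)\Big)g_1(w,a),
\]
$I_0:=I\cap\{b_1,\ldots,b_n\},$ and $K:=\max\{1,k_1,\ldots,k_n\}.$ For $a\notin I_0$ the function $h(\cdot,a)$ is a convex combination of $g_1(\cdot,a),\ldots,g_K(\cdot,a),$ which proves \eqref{eq:lin1}. The stationary policy attaining $U_n$ uses only $b_1,\ldots,b_n,$ and $(c+sh)(\cdot,b_i)=e_i$ for $i\le n.$ Therefore $v(\hat c+s\hat h)\le(1-\alpha)\int U_n\,d\mu,$ which proves \eqref{eq:lin2}.
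\end{proof}

\section{Existence of Optimal Policies for Typical Costs}\label{s3}

\begin{definition}\label{def:por}
A set $E\subset\C$ is \emph{porous} if there are $\kappa,r_0>0$ with the following property: for each $c\in E$ and $r\in(0,r_0]$ there is $c'\in\C$ such that $\|c'-c\|\le r$ and the ball of radius $\kappa r$ centered at $c'$ does not meet $E.$ A countable union of porous sets is called \emph{$\sigma$-porous}.
\end{definition}

Porous sets are nowhere dense. Hence the complement of a $\sigma$-porous set contains a dense $G_\delta$ subset of $\C.$ The next theorem is our first main result. None of the sets $\W,$ $\Y,$ and $\A$ is assumed to be compact.

\begin{theorem}\label{th:exist}
Let Assumption W or Assumption S hold, let $\A$ be Polish, and let $\alpha\in(0,1)$ and $\mu$ be fixed. Then there is a $\sigma$-porous set $E\subset\C$ such that every $c\in\C\setminus E$ has a nonrandomized stationary optimal policy.
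\end{theorem}
\begin{proof}
Fix a dense sequence $\{b_i\}$ in $\A.$ For $\varepsilon\in(0,1]$ let $\mathcal G_\varepsilon$ be the set of costs $c$ for which there exist $\eta>0,$ a nonempty finite set $F\subset\A,$ and a bounded Borel function $G$ on $\X\times\A,$ continuous in $a,$ such that
\begin{align}
&G(z,a)\ge Q_c(z,a)+d(a,F)\quad\text{for all }(z,a),\label{eq:G1}\\
&\nu^\pi(G-Q_c)\le\varepsilon\quad\text{for all policies $\pi$ that are $\eta$-optimal for }c.\label{eq:G2}
\end{align}

\emph{Step 1: for each $N\ge1$ the set $\{c:\|c\|\le N\}\setminus\mathcal G_\varepsilon$ is porous.}
Let $\|c\|\le N$ and $0<r\le(1-\alpha)\varepsilon/8.$ Set
\[
\beta:=N/(1-\alpha),\qquad L:=2\beta+1,\qquad s:=r/L,\qquad g:=Q_c+\beta.
\]
By Theorem~\ref{th:dp}, $g=\inf_l\hat f_l$ with $f_l\in\C$ and $0\le f_l\le2\beta.$ Let $\{g_k\}$ enumerate the functions $f_l(w,a)+d(a,b_i).$ Then $0\le g_k\le L$ and $g=\inf_k\hat g_k.$ Apply Theorem~\ref{th:lin} to this representation with $\delta=s\varepsilon/4,$ and let $h,$ $K,$ and $I_0$ be the resulting objects. Set $c':=c+sh,$ so that $\|c'-c\|\le r.$

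Let $F$ consist of $I_0$ and of the points $b_i$ that occur in $g_1,\ldots,g_K.$ Define $G_0(z,a):=\hat h(z,a)$ for $a\notin I_0$ and $G_0(z,a):=g(z,a)$ for $a\in I_0.$ Since $I_0$ is a finite set of isolated points, $G_0$ is continuous in $a.$ By \eqref{eq:lin1} and nonnegativity of $g$ and $h,$
\begin{equation}\label{eq:G0}
d(a,F)\le G_0(z,a)-g(z,a)\le\hat h(z,a)-g(z,a)\h_{\A\setminus I}(a).
\end{equation}

Let $\|c''-c'\|\le s\varepsilon/16,$ and let $\pi$ be $\eta$-optimal for $c''$ with $\eta:=s\varepsilon/8.$ By \eqref{eq:transfer} and \eqref{eq:lin2},
\[
\nu^\pi(\hat c+s\hat h)\le v(\hat c+s\hat h)+\frac{s\varepsilon}{4}\le\nu^\pi(\hat c+sg\h_{\A\setminus I})+\frac{s\varepsilon}{2}.
\]
Together with \eqref{eq:G0}, this yields $\nu^\pi(G_0-g)\le\varepsilon/2.$ In addition,
\[
\|Q_{c''}-Q_c\|\le\frac{\|c''-c\|}{1-\alpha}\le\frac{2r}{1-\alpha}\le\frac\varepsilon4.
\]
Therefore, $G:=G_0-\beta+\varepsilon/4$ satisfies \eqref{eq:G1} and \eqref{eq:G2} for the cost $c''.$ Thus $c''\in\mathcal G_\varepsilon,$ and Definition~\ref{def:por} holds with $\kappa=\varepsilon/(16L).$

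It follows that the complement $E$ of $\bigcap_{j\ge1}\mathcal G_{4^{-j}}$ is $\sigma$-porous. Fix $c\notin E,$ and write $Q:=Q_c$ and $V:=V_c.$ Let $\eta_j,$ $F_j,$ and $G_j$ correspond to $\varepsilon=4^{-j}.$ We may assume that $\eta_j\downarrow0.$

\emph{Step 2: a set of beliefs on which the infimum in \eqref{eq:oe} is attained.}
Let $\varphi_n(z)$ be the first point $b_i$ with $Q(z,b_i)<V(z)+\eta_n.$ Define the nonnegative Borel functions
\[
\Sigma_n(z):=\sum_{j=1}^n2^j(G_j-Q)(z,\varphi_n(z)),\qquad\Sigma(z):=1+\liminf_{n\to\infty}\Sigma_n(z),
\]
and the Borel set $\X^*:=\{z:\Sigma(z)<\infty\}.$ For $z\in\X^*$ let
\[
\Gamma(z):=\{a\in\A:G_j(z,a)\le V(z)+2^{-j}\Sigma(z)\text{ for all }j\ge1\}.
\]
This set is closed. By \eqref{eq:G1} and the inequality $Q\ge V,$ each $a\in\Gamma(z)$ satisfies $Q(z,a)=V(z)$ and $d(a,F_j)\le2^{-j}\Sigma(z)$ for all $j.$ Hence $\Gamma(z)$ is totally bounded, and it is compact because $d$ is complete.

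To see that $\Gamma(z)\ne\emptyset,$ consider the infinitely many $n$ with $\Sigma_n(z)\le\Sigma(z).$ For such $n$ and for $j\le n,$
\[
d(\varphi_n(z),F_j)\le2^{-j}\Sigma(z),\qquad G_j(z,\varphi_n(z))\le V(z)+\eta_n+2^{-j}\Sigma(z).
\]
By the first inequality, these points $\varphi_n(z)$ form a totally bounded sequence, which has a convergent subsequence. By the second inequality and continuity of $G_j(z,\cdot),$ its limit belongs to $\Gamma(z).$

A Borel subset of $\X^*\times\A$ with nonempty compact sections contains the graph of a Borel mapping \cite[Theorem 18.18]{Ke}. Applying this to the graph of $\Gamma$ and using the action $b_1$ outside $\X^*,$ we obtain a Borel mapping $\varphi:\X\to\A$ with
\begin{equation}\label{eq:cons}
Q(z,\varphi(z))=V(z),\qquad z\in\X^*.
\end{equation}

\emph{Step 3: under $\varphi$ the filter stays in $\X^*.$}
Let $t\ge0,$ and assume that $z_0,\ldots,z_{t-1}\in\X^*$ $\PP^\varphi$-almost surely; for $t=0$ nothing is assumed. Consider the policy that follows $\varphi$ before epoch $t$ and follows $\varphi_n$ from epoch $t$ on. By \eqref{eq:gap} and \eqref{eq:cons}, it is $\eta_n$-optimal, and hence it is $\eta_j$-optimal for $j\le n.$ Under this policy $z_t$ has the same law as under $\varphi.$ Since $G_j\ge Q,$ condition \eqref{eq:G2} gives
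\[
(1-\alpha)\alpha^t\,\E^\varphi\Sigma_n(z_t)\le\sum_{j=1}^n2^j4^{-j}\le1,\qquad n=1,2,\ldots.
\]
By Fatou's lemma, $z_t\in\X^*$ $\PP^\varphi$-almost surely. By induction, this holds for all $t.$ Hence $\nu^\varphi(Q-V)=0,$ and $\varphi$ is optimal by \eqref{eq:gap}.
\end{proof}

\begin{Remark}
Since $v(\hat c)=(1-\alpha)\int V_c\,d\mu,$ the policy $\varphi$ attains $V_c(z)$ for $\mu$-almost every initial belief $z.$ In particular, for any countable set of priors chosen in advance, a typical cost has one stationary policy that is optimal for all of them.
\end{Remark}

\section{Uniqueness of Optimal Policies and Weak Convergence of Filters}\label{s4}

A sequence of policies $\{\pi^{(n)}\}$ is called \emph{minimizing} for $c$ if $\nu^{\pi^{(n)}}(\hat c)\to v(\hat c).$ When $\hat q$ is discontinuous, a weak limit of belief processes may contain information that is not available under any policy. Our second main result shows that, for typical costs, this does not happen along minimizing sequences.

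\begin{theorem}\label{th:conv}
Let the assumptions of Theorem~\ref{th:exist} hold, and let $\A$ have no isolated points. Then every $c\in\C$ outside a $\sigma$-porous set has a nonrandomized stationary optimal policy $\varphi$ with the following properties:
\begin{itemize}
\item[{\rm(a)}] for every minimizing sequence $\{\pi^{(n)}\},$ the laws $\PP^{\pi^{(n)}}$ of $(z_t,a_t)_{t\ge0}$ converge weakly to $\PP^\varphi;$
\item[{\rm(b)}] under every optimal policy, $a_t=\varphi(z_t)$ almost surely for all $t;$
\item[{\rm(c)}] there is a Borel mapping $\zeta:\A\to\X$ such that $z_t=\zeta(a_t)$ $\PP^\varphi$-almost surely for all $t.$
\end{itemize}
\end{theorem}

We first treat one test function. For $g\in\K_1$ and an integer $N\ge1,$ let $\mathcal D_{g,N}$ be the set of costs $c$ for which there exist $\eta>0$ and $h\in\C$ with $\hat h\ge g$ such that
\begin{equation}\label{eq:D}
\nu^\pi(\hat h)\le\nu^\sigma(g)+13/N\quad\text{whenever $\pi$ and $\sigma$ are $\eta$-optimal for }c.
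\end{equation}

\begin{lemma}\label{l:test}
If $\A$ has no isolated points, then $\C\setminus\mathcal D_{g,N}$ is porous.
\end{lemma}
\begin{proof}
Fix $c\in\C$ and $r>0.$ Set $\Delta:=r/(N+1),$ $\delta:=\Delta/N,$ and $\Theta(s):=v(\hat c+sg).$ Since $0\le g\le1,$ the function $\Theta$ is nondecreasing and $1$-Lipschitz. The sum of the $N$ numbers
\[
D(s):=2\Theta(s)-\Theta(s-\Delta)-\Theta(s+\Delta),\qquad s=\Delta,2\Delta,\ldots,N\Delta,
\]
equals $[\Theta(\Delta)-\Theta(0)]-[\Theta(r)-\Theta(r-\Delta)]\le\Delta.$ Fix one of these $s$ with $D(s)\le\delta.$ By Theorem~\ref{th:lin}, there is $h\in\C$ such that $0\le h\le1,$ $\hat h\ge g,$ and $v(\hat c+s\hat h)\le\Theta(s)+\delta.$ Set $c':=c+sh,$ so that $\|c'-c\|\le r.$

Let $\|c''-c'\|\le\delta,$ and let $\pi$ and $\sigma$ be $\delta$-optimal for $c''.$ By \eqref{eq:transfer},
\[
\Theta(s)\le\nu^\pi(\hat c+sg)\le\nu^\pi(\hat c+s\hat h)\le\Theta(s)+4\delta,
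\]
and the same holds for $\sigma.$ Since $s\ge\Delta,$ we get $\nu^\pi(\hat h-g)\le4/N.$ We also get
\[
\Theta(s-\Delta)\le\Theta(s)+4\delta-\Delta\nu^\pi(g),\qquad\Theta(s+\Delta)\le\Theta(s)+4\delta+\Delta\nu^\sigma(g).
\]
Adding these inequalities gives $\nu^\pi(g)-\nu^\sigma(g)\le(D(s)+8\delta)/\Delta\le9/N.$ Thus $c''\in\mathcal D_{g,N},$ and Definition~\ref{def:por} holds with $\kappa=1/(N(N+1)).$
\end{proof}

As in \cite{FK,KSY}, weak convergence will be checked on countably many functions. We use the following fact. On a countable product of compact intervals, weak convergence of probability measures is determined by the concave functions
\begin{equation}\label{eq:hinge}
x\mapsto\min\{0,\lambda_0+\lambda_1x_1+\dots+\lambda_nx_n\},\qquad n\ge1,\quad\lambda_0,\ldots,\lambda_n\text{ rational}.
\end{equation}
Indeed, the functions $\min\{0,\lambda_0+x\}$ span a dense subspace of the continuous functions on any compact interval. Hence the integrals of \eqref{eq:hinge} determine the laws of rational linear combinations of coordinates, and therefore they determine the measure. Compactness completes the argument.

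\begin{proof}[Proof of Theorem~\ref{th:conv}]
Choose continuous functions $f_i:\W\to[0,1],$ $i\ge1,$ that determine weak convergence on $\X;$ see \cite[Chapter II, Theorem 6.6]{Pa}. Let $\Psi$ be the countable set of functions $\psi=\min\{0,\hat f\}$ on $\X,$ where $f$ is a rational linear combination of $1,f_1,f_2,\ldots.$ By the fact above, $\Psi$ separates probability measures on $\X.$ Lemma~\ref{l:filter}, applied after adding a constant to $\psi,$ gives $\hat q\psi=\inf_k\hat g^\psi_k$ with $g^\psi_k\in\C.$

Let $\{b_i\}$ be dense in $\A,$ and let $\ell_1,\ell_2,\ldots$ enumerate all the functions $f_i(w),$ $d(a,b_i),$ and $g^\psi_k(w,a).$ The mapping $\iota:=(\hat\ell_1,\hat\ell_2,\ldots)$ is a Borel injection of $\X\times\A$ into a product $\Omega$ of compact intervals. Hence it is a Borel isomorphism onto a Borel subset of $\Omega$ \cite[Corollary 15.2]{Ke}. We identify $\X\times\A$ with this subset and denote the induced topology by $\tau.$ This topology contains the original one, and all the functions $\hat q\psi$ are $\tau$-upper semi-continuous. Under Assumption W the two topologies coincide.

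Let $\mathcal T\supset\Psi$ be the set of functions \eqref{eq:hinge} composed with $\iota.$ After adding a constant and multiplying by a positive number, each of them belongs to $\K_1.$ By Theorem~\ref{th:exist} and Lemma~\ref{l:test}, every $c$ outside a $\sigma$-porous set has a nonrandomized stationary optimal policy $\varphi$ and belongs to $\mathcal D_{g,N}$ for all $N$ and all these normalized functions $g.$ Fix such $c$ and $\varphi,$ and write $\nu:=\nu^\varphi.$

(a) Let $\{\pi^{(n)}\}$ be minimizing. Applying \eqref{eq:D} to the pairs $(\pi^{(n)},\varphi)$ and $(\varphi,\pi^{(n)}),$ we see that $\nu^{\pi^{(n)}}(g)\to\nu(g)$ for all $g\in\mathcal T.$ Thus $\nu^{\pi^{(n)}}\to\nu$ weakly on $\Omega.$

Let $\bar\PP$ be the weak limit of a subsequence of $\{\PP^{\pi^{(n)}}\}$ on the compact space $\Omega^\infty,$ and let $\bar\E$ be its expectation. The occupation measure of $\bar\PP$ is $\nu,$ which is concentrated on the graph of $\varphi.$ Hence $\bar\PP$ is concentrated on $(\X\times\A)^\infty,$ the subsequence converges weakly on $(\X\times\A,\tau)^\infty,$ and $a_t=\varphi(z_t)$ $\bar\PP$-almost surely for all $t.$ Also, $z_0$ has the law $\mu$ under $\bar\PP.$

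Let $\psi\in\Psi,$ and let $\xi\ge0$ be a bounded $\tau$-continuous function of $(z_0,a_0,\ldots,z_t,a_t).$ Along the subsequence,
\[
\bar\E[\xi\,\psi(z_{t+1})]=\lim_n\E^{\pi^{(n)}}[\xi\,\hat q\psi(z_t,a_t)]\le\bar\E[\xi\,\hat q\psi(z_t,a_t)],
\]
where the inequality follows from upper semi-continuity. Therefore,
\begin{equation}\label{eq:defect}
\hat q\psi(z_t,a_t)-\bar\E[\psi(z_{t+1})\,|\,z_0,a_0,\ldots,z_t,a_t]\ge0\qquad\bar\PP\text{-a.s.}
\end{equation}
Multiply the expectation of the left-hand side by $(1-\alpha)\alpha^{t+1},$ and sum over $t\ge0.$ The result is
\[
\alpha\nu(\hat q\psi)-\nu(\psi)+(1-\alpha)\int_\X\psi\,d\mu.
\]
This number is zero, because the same computation applies to $\PP^\varphi,$ for which every term vanishes. So equality holds in \eqref{eq:defect} for all $t$ and $\psi.$ Since $\Psi$ is countable and separates measures, the conditional law of $z_{t+1}$ under $\bar\PP$ is $\hat q(\,\cdot\,|z_t,a_t).$ Hence $\bar\PP=\PP^\varphi.$ The subsequence was an arbitrary convergent one, and $\tau$ contains the original topology, so (a) follows.

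(b) Apply (a) to a constant sequence.

(c) Let $\zeta(a)$ be the barycenter of the conditional law of $z$ given $a$ under $\nu.$ Let $g$ be a normalized function from $\Psi,$ and let $h$ be as in \eqref{eq:D}. Since $\hat h$ is linear in $z,$
\[
\int g(\zeta(a))\,d\nu\le\int\hat h(\zeta(a),a)\,d\nu=\nu(\hat h)\le\nu(g)+13/N.
\]
Let $N\to\infty.$ Jensen's inequality gives the opposite bound $\int g(\zeta(a))\,d\nu\ge\nu(g).$ Hence $\zeta(a)$ and $z$ have the same law under $\nu.$ The variable $\hat f_i(\zeta(a))$ is the conditional expectation of $\hat f_i(z)$ given $a,$ and their second moments are equal. So they coincide $\nu$-almost surely for all $i,$ which means that $z=\zeta(a)$ $\nu$-almost surely. This proves (c).
\end{proof}

\begin{Remark}
Statement (a) applies to the standard approximations. By Theorem~\ref{th:dp}, the optimal policies for increasing finite action sets with a dense union form a minimizing sequence. By \eqref{eq:transfer}, so do $\eta_n$-optimal policies for costs $c_n$ if $\eta_n\to0$ and $\|c_n-c\|\to0.$ Statement (c) implies that, almost surely,
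\[
a_{t+1}=\varphi(H(\zeta(a_t),a_t,y_{t+1})).
\]
Thus, the optimal controller needs to remember only its last action. This is a feature of typical continuous costs, which are irregular enough to reward recording the belief in the action, and it should not be expected for smooth costs.
\end{Remark}

\section{Applications to MDPIIs and POMDPs}\label{s5}

In an MDPII the transition probability $P(dw'dy'|w,y,a)$ and the cost $c(w,y,a)$ may depend on the current observation. Regard $(w,y)$ as the hidden state. The new transition probability is the image of $P$ under the continuous mapping $(w',y')\mapsto((w',y'),y'),$ so it inherits weak continuity, or setwise continuity in $a,$ from $P.$ The new beliefs are the products of $z_t$ and the Dirac measure at $y_t.$ Therefore, Theorems~\ref{th:exist} and \ref{th:conv} hold for MDPIIs, under the same assumptions on $\A,$ with $(w,y)$ in place of $w$ and with $(z_t,y_t)$ in place of $z_t.$

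Next, consider a POMDP defined by the equations
\[
w_{t+1}=\mathsf F(w_t,a_t,\xi_t),\qquad y_{t+1}=\mathsf G(a_t,w_{t+1},\xi_t),
\]
where $\xi_0,\xi_1,\ldots$ are independent and identically distributed and are independent of the initial data. Suppose that $\mathsf F$ and $\mathsf G$ are Borel and, for each value of $\xi_t,$ jointly continuous in their first two arguments. Then $P$ is weakly continuous by the dominated convergence theorem. So Assumption W holds for every distribution of the noise, including singular distributions and the absence of noise.

The following example shows that the exceptional set in Theorem~\ref{th:exist} can be nonempty, that it cannot be chosen independently of the prior, and that the supremum norm cannot be replaced with the Lipschitz norm.

\begin{example}\label{ex1}
\emph{The sets $\W,$ $\Y,$ and $\A$ are compact, $P$ is weakly continuous, and there is a Lipschitz cost $c^0$ such that
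\begin{itemize}
\item[{\rm(i)}] every $c\in\C$ with $\|c-c^0\|\le\alpha/10$ has no optimal policy for some prior;
\item[{\rm(ii)}] for one fixed prior, all costs in a neighborhood of $c^0$ in the Lipschitz norm have no optimal policies.
\end{itemize}}

Let $\W=\{0,1,2\}\times[0,1]\times\{-1,1\},$ $\Y=[-1,1],$ and $\A=[0,1].$ The state $w=(i,x,\theta)$ moves to $(\min\{i+1,2\},x,\theta).$ The next observation is $\theta a\max\{x-a,0\}$ if $i=0,$ and it is $0$ otherwise. Let $c^0(w,a):=\theta(2a-1)$ if $i=1,$ and let $c^0(w,a):=0$ otherwise. Set $\gamma:=\alpha/10,$ and let $\|c-c^0\|\le\gamma.$

Consider the prior $p$ under which $i=0,$ the sign $\theta$ is uniform, and $x$ is independent of $\theta.$ Let $x$ have a continuous distribution function $\Lambda$ such that $\Lambda(0)=0$ and $\Lambda(a)>0$ for $a>0.$ Actions do not affect hidden states, so the number
\[
B:=\E\sum_{t\ge1}\alpha^{t-1}\min_{a\in\A}c(w_t,a)
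\]
does not depend on the policy. After the first action $a,$ the event $\{y_1=0\}$ has the probability $\lambda(a),$ where $\lambda(a)=\Lambda(a)$ for $a>0$ and $\lambda(0)=1.$ Outside this event the state is revealed. On this event $\theta$ remains uniform, so the conditional expected cost at epoch $1$ is at least $-\gamma,$ while $\min_ac(w_1,a)\le-1+\gamma.$ Since $1-2\gamma\ge4/5,$
\begin{equation}\label{eq:ex}
\frac{4\alpha}{5}\lambda(a)\le Q_c(p,a)-\hat c(p,a)-\alpha B\le\frac{2\alpha\|c\|}{1-\alpha}\lambda(a).
\end{equation}
Letting $a\downarrow0$ in the upper bound gives $V_c(p)\le\hat c(p,0)+\alpha B.$

Let $\omega(a)$ be the maximum of $|c(w,a')-c(w,0)|$ over $a'\le a$ and over the states with $i=0.$ The function $\omega$ is continuous and nondecreasing, $\omega(0)=0,$ and $\omega\le2\gamma.$ If $\omega\le2\gamma\Lambda,$ then the lower bound in \eqref{eq:ex} gives
\[
Q_c(p,a)-V_c(p)\ge\frac{4\alpha}{5}\lambda(a)-\omega(a)\ge\frac{3\alpha}{5}\lambda(a)>0,\qquad a\in\A,
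\]
and no policy is optimal by \eqref{eq:gap}. To obtain (i), take $\Lambda(a)=\min\{1,a+\omega(a)/(2\gamma)\}.$ To obtain (ii), take $\Lambda(a)=a,$ and note that $\omega(a)\le2\gamma a$ whenever $c-c^0$ is $2\gamma$-Lipschitz in $a.$
\end{example}

\begin{Remark}
Borel measurability of $P$ is not sufficient in Theorem~\ref{th:exist}. In Example~\ref{ex1} let $x=1$ be known, and change the observation as follows. If $a_0$ is the $n$th rational number in $[0,1],$ then $y_1=\theta$ with probability $1-1/n;$ in all other cases $y_1=0.$ Then \eqref{eq:ex} holds with a positive function $\lambda$ whose infimum over every nondegenerate interval is zero. Hence $V_c(p)=\min_a\hat c(p,a)+\alpha B<Q_c(p,a')$ for all $a'\in\A.$ So, for this single prior, no continuous cost with $\|c-c^0\|\le\gamma$ has an optimal policy.

The assumption that $\A$ is Polish cannot be weakened to the assumption that $\A$ is Borel. Let $\W$ be a singleton, and let $\A$ be the set of rational numbers in $[0,1].$ For each $a\in\A,$ the costs attaining their infimum at $a$ form a closed nowhere dense set. Thus, only a meager set of costs has optimal policies.
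\end{Remark}

\end{document}
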